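# A Detection Gap for Multi-criteria Anomaly Detection using Pareto Depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well anomalies can be detected from the Pareto depths of dyads, the multi-criteria dissimilarity of Hsiao, Xu, Calder and Hero. They proved that linear scalarization misses part of the first Pareto front, and inferred that it has a higher false positive rate than Pareto depth analysis (PDA). We give a family of examples in which the opposite holds, and determine exactly how far retuning PDA can help there.

In the examples, the $K$ criteria are absolute coordinate differences. The nominal law is a symmetric, unimodal, compactly supported product density with a cube of half-width $r$ removed around its mode, and the anomaly is the center of the cube. With $N=r^{-\beta}$ training samples, $\beta>K$ and $r\to0$, every scalarization with positive weights detects the anomaly with vanishing error. PDA can have power tending to one only if its false positive rate also tends to one. If the mean depth is replaced by an arbitrary monotone rule, with the rule and the numbers of neighbors fixed before sampling, the least limiting false positive rate is an explicit positive number. The exponent $\beta$ needed to reach a prescribed rate grows exponentially in $K$. For anomalies in a single criterion, we also find the detection threshold of PDA when $N$, and then $K$, tends to infinity.

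**Index Terms:** Pareto depth, similarity-based learning, linear scalarization, false positive rate, sample complexity, longest chain

## I. Introduction

Similarity-based anomaly detectors flag a test sample when it is far from the training samples. When several dissimilarity criteria are available, they must be combined. The simplest way is *linear scalarization*, which applies a single-criterion detector to a weighted sum of the criteria.

Hsiao, Xu, Calder and Hero [1], [2] proposed an alternative without weights. Each pair of samples defines a *dyad*, the vector of its dissimilarities. The training dyads are sorted into Pareto fronts. *Pareto depth analysis* (PDA) then scores a test sample by the mean depth of the dyads that join it to its nearest neighbors in each criterion.

The theoretical support for PDA is the Scalarization Gap Theorem of [1]: for i.i.d. points, weighted sums miss a positive fraction of the first front. From this, [1] argues that scalarization inflates the false positive rate, and that the advantage of PDA grows with the number of criteria. The theorem itself counts points on a front, so the natural improvement would be a guarantee about detection error.

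We show that no general guarantee of this kind exists, for PDA or for a broad class of its modifications. Our example is a symmetric unimodal product density with a small hole at its mode, and the anomaly is the center of the hole. We allow any deterministic numbers of neighbors and any deterministic decision rule that is monotone in the neighbors' depths. These choices may be tailored to the example.

Our main result, the Detection Gap Theorem, gives the least limiting false positive rate of such detectors when their power tends to one. For a hole of half-width $N^{-b}$ with $0<b<1/K$, this rate is the probability that the nominal density at a nominal sample is below the fraction

$$1-\Big(\frac{1-Kb}{1-b}\Big)^{K-1}$$

of its peak. The corresponding rate for every positive linear combination is zero. The mean depth does much worse than the best rule: with growing neighborhoods, its area under the ROC curve (AUC) tends to zero. These results do not affect the Scalarization Gap Theorem itself, or the finite-sample experiments of [1].

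Section II reviews earlier work. Section III sets up the model and describes the Pareto depth in it. Section IV states the detection results, and Section V evaluates them for one density. The proofs are in the Appendix.

## II. Related work

### A. Pareto depth

PDA was introduced in [2] and developed in [1]. Abbasi, Calder and Oberman [3] gave a streaming version based on a continuum approximation of the depth, together with a convergence rate. We know of no earlier bound on the detection error of these methods.

The depth of a point is the length of a longest chain below it. For i.i.d. points, its asymptotics are due to Bollobás and Winkler [4], Deuschel and Zeitouni [5], and Calder, Esedoḡlu and Hero [6]. The formula in our Proposition 1 is the one given in [6] for product densities. We need it for dependent dyads, and with small relative error near the coordinate hyperplanes, where the continuum limit vanishes. We therefore include a proof. It combines the standard block argument of [5], [6] with the idea, familiar from Silverman and Brown [7], that rare pairs seldom share a sample.

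### B. Nearest neighbor methods

Statistical guarantees for nearest neighbor anomaly detection under one metric are given by Zhao and Saligrama [8] and by Gu, Akoglu and Rinaldo [9].

The closest precedent for our mechanism is in regression. Lin and Jeon [10] and Biau and Devroye [11] studied layered nearest neighbors, which are defined by empty rectangles. Such neighbors can be distant in some coordinates, and they lead to logarithmically slow rates. Similar geometry appears here. Our problem is to find the exact optimal error over a class of tests that can use all depth levels at once.

## III. Pareto depth and its properties

### A. The model

Fix $K\ge2$. Throughout, $p$ is a continuous, even probability density on $\mathbb R$ that is strictly decreasing on $[0,1]$ and zero outside $(-1,1)$. Put

$$f(z)=p(z_1)\cdots p(z_K),$$

and let $Z$ have density $f$. Let $f_r$ be the density of $Z$ conditioned to avoid the *hole* $H_r=(-r,r)^K$, with $f_0=f$.

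The training samples $X_1,\dots,X_N$ are i.i.d. with density $f_r$. Criterion $l$ is the absolute difference in coordinate $l$, as in [1, Fig. 1 and Sec. V-A]. Write $|z|$ for the vector of absolute values of $z$. The $n=\binom N2$ training dyads are then $D_{ij}=|X_i-X_j|$.

The first Pareto front $\mathcal F_1$ consists of the coordinatewise minimal dyads. The later fronts $\mathcal F_2,\dots,\mathcal F_M$ are obtained by repeatedly removing the minimal dyads. Following [1], the *Pareto depth* of a new dyad $y$ is

$$e(y)=\min\{j:\ y\le D\text{ and }y\ne D\text{ for some }D\in\mathcal F_j\}.$$

If there is no such $j$ we set $e(y)=M+1$. This convention does not affect the results.

### B. Asymptotics of the depth

The absolute difference of two independent draws from $p$ has density $g(y)=2\int p(z)p(z+y)\,dz$, which is continuous and positive on $[0,2)$. Let $G$ be its distribution function, and put

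$$V(y)=G(y_1)\cdots G(y_K).$$

Let $\chi=\chi_K>0$ be the constant of [4]: the length of a longest chain among $m$ uniform points of $[0,1]^K$, divided by $m^{1/K}$, tends to $\chi$ in probability.

**Proposition 1.** *Let $r=r_N\to0$, with $r=0$ allowed, and fix $R<2$. Then, in probability,*

$$\sup\left\{\left|\frac{e(y)}{\chi\,(nV(y))^{1/K}}-1\right|:\ y\in[0,R]^K,\ V(y)\ge N^{-3/2}\right\}\to0 .$$

Thus the depth multiplies the ranks of the criteria, and its sublevel sets are approximately hyperbolic. Their volumes are described by

$$\Phi(s):=\operatorname{vol}\{u\in[0,1]^K:u_1\cdots u_K\le s\}=s\sum_{i=0}^{K-1}\frac{\log^i(1/s)}{i!},\qquad 0<s\le1, \tag{1}$$

with $\Phi(s)=1$ for $s>1$. The volume of such a set is spread over many scales, and a small hole removes only some of them.

## IV. Limits of depth-based anomaly detection

### A. Depth detectors

A *depth detector* consists of integers $k_1,\dots,k_K\in\{1,\dots,N\}$ and a rule $\psi$ with values in $\{0,1\}$. Given a test sample $x$, it forms one list for each criterion $l$. The list contains the depths $e(|X_i-x|)$ of the $k_l$ nearest neighbors of $x$ in that criterion, sorted by depth. The detector flags $x$ if $\psi$ equals $1$ on the $K$ lists.

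We require $\psi$ to be nondecreasing in every entry. The $k_l$ and $\psi$ are deterministic, but they may depend on $N$, $r$ and $p$.

PDA is the depth detector that compares the mean $v(x)$ of all the entries with a threshold. Taking every $k_l=N$, the class also contains the $k$th-neighbor and sum-of-$k$-neighbors detectors with Pareto depth as the dissimilarity. It does not contain methods that also use depths between training samples, such as the local outlier factor.

The anomaly is the origin. The *power* is the probability of flagging it. The *false positive rate* (FPR) is the probability of flagging an independent sample $X$ with density $f_r$.

### B. The detection gap

Our first result concerns PDA itself.

**Theorem 1.** *Let $r=r_N\to0$, at any rate, and let $k_l=k_l(N)$ be arbitrary.*

*(a) If $\max_l k_l\to\infty$, then $P(v(0)\ge v(X))\to0$.*

*(b) For any deterministic thresholds, if the power of PDA tends to $1$, then its FPR tends to $1$.*

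Since the rate is arbitrary, part (a) also applies to fixed distributions. For every $\varepsilon>0$ there are $r_0>0$ and $k_0$ such that the AUC is below $\varepsilon$ whenever $r\le r_0$ and $\max_lk_l\ge k_0$, however large $N$ is.

Our second result concerns the best possible rule. Define

$$\alpha(t)=P\big(f(Z)\le t f(0)\big).$$

This function is continuous and increases strictly from $0$ to $1$ on $[0,1]$. Given $b>0$, put $\tau(0)=1$ and

$$\tau(\kappa)=1-\left(\frac{\min(\kappa,1-b)-(K-1)b}{\kappa}\right)_+^{K-1},\qquad 0<\kappa\le1. \tag{2}$$

**Theorem 2.** *Let $r=N^{-b+o(1)}$ with $b>0$, let $k_l=N^{\kappa_l+o(1)}$, and put $\tau=\min_l\tau(\kappa_l)$. Every sequence of depth detectors with these numbers of neighbors and with power tending to $1$ satisfies*

$$\liminf_{N\to\infty}\mathrm{FPR}\ge\alpha(\tau).$$

*Some such sequence has $\mathrm{FPR}\to\alpha(\tau)$.*

In effect, the best rule sees density $\tau f(0)$ at the anomaly, where the true density is zero. For neighborhoods of size about $\log N$, the starting value suggested in [1], we have $\tau=1$. In that case every rule with power tending to $1$ has FPR tending to $1$.

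Optimizing over the numbers of neighbors gives our main result.

**Detection Gap Theorem.** *Let $r=N^{-b+o(1)}$ with $0<b<1/K$.*

*(a) For any fixed weights $w_1,\dots,w_K>0$, thresholding the nearest neighbor distance under $\sum_lw_l|z_l-z_l'|$ gives power $1$ and $\mathrm{FPR}\to0$.*

*(b) Over all sequences of depth detectors with power tending to $1$, the minimum of $\liminf\mathrm{FPR}$ is*

$$\alpha\left(1-\Big(\frac{1-Kb}{1-b}\Big)^{K-1}\right)>0 .$$

*It is attained, as a limit, with $k_l=\lceil N^{1-b}\rceil$.*

To express this as a sample size, write $N=r^{-\beta}$. Fix a target rate $\alpha_0\in(0,1)$ and let $t_0=\alpha^{-1}(\alpha_0)$. Scalarization meets the target for every $\beta>K$. A depth detector with power tending to $1$ can meet it in the limit if and only if

$$\beta\ \ge\ \beta_K:=1+\frac{K-1}{1-(1-t_0)^{1/(K-1)}}. \tag{3}$$

Put $c_p=E\log(p(0)/p(Z_1))>0$. The central limit theorem gives $\log(1/t_0)=c_pK+O(\sqrt K)$, and hence

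$$\beta_K=\exp\big(c_pK+O(\sqrt K)\big).$$

### C. Anomalies in a single criterion

The center of the hole looks normal in each criterion separately. In the simulations of [1], by contrast, an anomaly affects one of several independent criteria. We next consider anomalies of that kind.

Take $r=0$. The anomalous sample $Z'$ is an independent copy of $Z$ with one coordinate replaced by a number $a_K\in(0,1)$. Its strength is $\lambda_K=-\log p(a_K)$. The AUC of a score is the probability that $Z'$ scores higher than $Z$.

**Theorem 3.** *Let all $k_l$ equal $k$, with $k\to\infty$ and $k/N\to0$. For fixed $K$, the AUC of PDA has a limit $A_K^{\rm PDA}$ as $N\to\infty$. The AUC of the $k$th-neighbor distance under any fixed positive weights has a limit $A_K^{\rm lin}$, which does not depend on the weights. As $K\to\infty$:*

*(a) $A_K^{\rm lin}\to1$ if $\lambda_K/\sqrt K\to\infty$.*

*(b) If $\lambda_K/K-\frac12\log K\to t\in[-\infty,\infty]$, then $A_K^{\rm PDA}\to\mathcal N\big(e^t/(\sqrt2\,\sigma)\big)$. Here $\mathcal N$ is the standard normal distribution function, and $\sigma>0$ depends only on $p$.*

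In this iterated limit, whenever $\sqrt K\ll\lambda_K\le(\frac12-\varepsilon)K\log K$, scalarization has AUC tending to $1$ while PDA has AUC tending to $\frac12$.

## V. A numerical example

For $p(z)=(1-|z|)_+$, the variable $p(Z_1)^2$ is uniform on $[0,1]$. Hence $\alpha(t)=\Phi(t^2)$ and $c_p=\frac12$. Table I evaluates the Detection Gap Theorem and (3) for this density. The entries are limits, and we make no claim about the speed of convergence.

**Table I.** Limiting performance with power tending to one.

| $K$ | FPR at $N=r^{-2K}$, scalarization | FPR at $N=r^{-2K}$, best depth detector | Exponent $\beta_K$ for 5% FPR |
|---|---|---|---|
| 2 | 0 | 0.355 | 11.7 |
| 3 | 0 | 0.938 | 93 |
| 6 | 0 | above 0.999 | about 4800 |

## VI. Conclusion

Recovering more of the Pareto front does not imply a smaller detection error. For a hole at the mode of a symmetric unimodal product density, we found the optimal false positive rate of monotone rules based on the Pareto depths of nearest neighbors. It is positive at every polynomial sample size, including those at which all positive linear combinations have vanishing error. It remains open how much can be recovered by non-monotone rules, which could compare the numbers of neighbors at different depths.

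## Appendix

We first prove Proposition 1 and two further preliminary results. Two lemmas then lead to the theorems. We write "whp" for "with probability tending to one". The positive constants $c$ and $C$ do not depend on $N$.

### A. Proof of Proposition 1

Let $\mathrm{ch}(Q)$ be the length of a longest chain of training dyads in a set $Q$. The dyads are almost surely distinct, and a dyad $D$ lies on the front with index $\mathrm{ch}([0,D])$.

Let $\ell_m$ be the length of a longest chain among $m$ uniform points of $[0,1]^K$, and let $\mu$ be its median. Talagrand's inequality [12, Sec. 7.1] gives $P(|\ell_m-\mu|\ge t)\le4e^{-t^2/(4(\mu+t))}$. Together with [4], this yields, for fixed $\varepsilon>0$ and large $m$,

$$P\big(|\ell_m-\chi m^{1/K}|>\varepsilon m^{1/K}\big)\le4e^{-cm^{1/K}}. \tag{4}$$

Fix $R'\in(R,2)$ and a small $\varepsilon>0$ with $1/\varepsilon$ an integer. In expressions $C\varepsilon$ below, $C$ depends only on $K$. Put $\Omega=[0,R']^K$ and $\gamma(y)=\prod_mg(y_m)$. The function $\gamma$ is bounded below on $\Omega$.

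*Step 1: conditional intensities.* For fixed $z$, the dyad $|X_j-z|$ has density

$$\phi(z,y)=\sum_{\xi\in\{\pm1\}^K}f_r(z+\xi y),$$

where $\xi y$ is the coordinatewise product. On $\Omega$ we have $\phi\le C\gamma$. Put $I_j(y)=\sum_{i<j}\phi(X_i,y)$. We claim that the event

$$\mathcal G=\big\{|I_j-(j-1)\gamma|\le\varepsilon N\gamma\ \text{ on }\Omega,\text{ for all }j\le N\big\}$$

holds whp.

Given $\delta>0$, choose continuous compactly supported functions $f^\pm$ with $\|f^\pm-f\|_1\le\delta$ and $f^-\le f_r\le f^+$ for large $N$. Replacing $f_r$ by $f^\pm$ in $\phi$ bounds $I_j$ above and below by sums of bounded i.i.d. terms. These terms are uniformly continuous in $y$ and have mean $\gamma(y)+O(\delta)$. Apply Hoeffding's inequality, with a union bound over $j$ and over a fixed finite net of points $y$. For $\delta$ small, the claim follows.

*Step 2: one small box.* Let $Q\subset\Omega$ be a box whose mass $\nu=\int_Q\gamma$ satisfies $n\nu\asymp N^{1/4}$. We show that, uniformly in $Q$,

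$$P\big(\mathcal G,\ \mathrm{ch}(Q)>(1+C\varepsilon)\chi(n\nu)^{1/K}\big)=O(N^{-4}), \tag{5}$$

$$P\big(\mathcal G,\ \mathrm{ch}(Q)<(1-C\varepsilon)\chi(n\nu)^{1/K}\big)=O(N^{-1/2}). \tag{6}$$

Join $i$ and $j$ by an edge when $D_{ij}\in Q$. If $j$ is joined to an earlier index, let $Y_j$ be its dyad with the smallest such index. Call all other dyads in $Q$ *surplus*.

Removing leaves one at a time shows that a given forest with $d$ edges is present with probability at most $(C\nu)^d$. Since $\nu\asymp N^{-7/4}$, the expected number of surplus dyads is $O(N^3\nu^2)=O(N^{-1/2})$.

Every surplus dyad lies in a component with at least three vertices. Suppose these components cover at least $24$ vertices. Then the graph contains a forest on $t\in\{24,25,26\}$ vertices whose trees all have at least three vertices. Such a forest has at least $2t/3$ edges, so this event has probability $O(\sum_tN^t\nu^{2t/3})=O(N^{-4})$. Outside it, there are at most $\binom{23}2$ surplus dyads.

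Given $X_1,\dots,X_{j-1}$, the point $Y_j$ has a sub-probability density $\pi_j\le I_j$ on $Q$. The integral $\int_Q(I_j-\pi_j)$ is the conditional expected number of surplus dyads created by $X_j$.

Successively in $j$, couple $Y_j$ maximally with each of two possibly absent points $Y_j^\pm$, whose conditional sub-probability densities on $Q$ are $(j-1\pm\varepsilon N)_+\gamma$. These densities have mass $O(N^{-3/4})$ and are deterministic. Hence each of the two families $(Y_j^+)$ and $(Y_j^-)$ is independent across $j$.

The $j$th inequality in $\mathcal G$ is determined by $X_1,\dots,X_{j-1}$. When it holds:

- $Y_j^+=Y_j$ whenever $Y_j$ is present;
- the conditional probability that $Y_j^-$ is present and differs from $Y_j$ is at most $\int_Q(I_j-\pi_j)$.

So on $\mathcal G$ every non-surplus dyad in $Q$ is among the $Y_j^+$. Also, on $\mathcal G$ and outside an event of probability $O(N^{-1/2})$, every present $Y_j^-$ is a training dyad.

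By Chernoff's bound, each family has between $(1-4\varepsilon)n\nu$ and $(1+4\varepsilon)n\nu$ points, except with probability $e^{-cN^{1/4}}$. Given which points are present, they are i.i.d. with a product density on $Q$, so (4) applies to them. This proves (5) and (6).

*Step 3: one large box.* Fix $y\in\Omega$ with $V(y)\ge cN^{-3/2}$. The coordinates $u_m=G(\cdot)/G(y_m)$ map $[0,y]$ onto the unit cube. They preserve order and turn $\gamma$ into a constant. Put

$$L=\big\lceil(nV(y)N^{-1/4})^{1/K}\big\rceil\to\infty .$$

Apply (6) to the $L$ diagonal cubes of side $1/L$. By Markov's inequality, on $\mathcal G$ at most $\varepsilon^2L$ of them violate the lower bound, except with probability $O(N^{-1/2})$. Concatenating chains then gives

$$\mathrm{ch}([0,y])\ge(1-C\varepsilon)\chi(nV(y))^{1/K}.$$

On the same event, some dyad in $[0,y]$ has all $u_m>1/(1+\varepsilon)$, because more than $\varepsilon^2L$ diagonal cubes lie in that region.

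For the upper bound, cut any chain into $L$ pieces according to which interval of length $K/L$ contains $\sum_mu_m$. Each piece lies in a box whose sides sum to at most $K/L$. Enlarge this to a nondegenerate box with corners on the grid of mesh $\varepsilon/L$. The sides now sum to at most $K(1+2\varepsilon)/L$. By the AM–GM inequality, the volume lies between $(\varepsilon/L)^K$ and $((1+2\varepsilon)/L)^K$.

There are $O(L^K)=O(N^2)$ such boxes. By (5), on $\mathcal G$ and except with probability $O(N^{-2})$,

$$\mathrm{ch}([0,y])\le(1+C\varepsilon)\chi(nV(y))^{1/K}.$$

*Step 4: uniformity.* Consider the grid of points $y$ for which each $G(y_m)$ has the form $(1+\varepsilon)^{-i}G(R')$ with $i\ge0$ an integer. Only $O(\log^KN)$ grid points have $V(y)\ge(1+\varepsilon)^{-K}N^{-3/2}$. So whp the conclusions of Step 3 hold at all of them.

Given $y$ as in the proposition, round it down to a grid point $y^-$. Let $y^+$ be two grid steps above $y^-$ in every coordinate; it lies in $\Omega$ when $\varepsilon$ is small. Step 3 supplies a training dyad $D$ with $y<D\le y^+$. Therefore

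$$\mathrm{ch}([0,y^-])\le e(y)\le\mathrm{ch}([0,y^+]).$$

Since $\varepsilon$ can be arbitrarily small, the proposition follows. ∎

### B. Two preliminary results

**Proposition 2.** *Let $q$ be continuous and positive on $[0,1]^K$, and let $T(u)=q(u)u_1\cdots u_K$. As $s\to0$, uniformly over nonempty boxes $B=\prod_m[0,b_m)\subset[0,1]^K$,*

$$\operatorname{vol}(\{T\le s\}\cap B)=\frac{\Phi(s)}{q(0)}\left[\Big(1-\frac{\log\operatorname{vol}B}{\log s}\Big)_+^{K-1}+o(1)\right].$$

*Proof.* For constant $q$, scaling shows that the left side is $\operatorname{vol}B\cdot\Phi(s/(q\operatorname{vol}B))$. By (1), this equals

$$\frac sq\left[\frac{(\log(\operatorname{vol}B/s))_+^{K-1}}{(K-1)!}+O\big(\log^{K-2}(1/s)\big)\right],$$

which proves that case. In particular, for fixed $C$ and $\delta$, the part of $\{u_1\cdots u_K\le Cs\}$ outside $[0,\delta)^K$ has volume $o(\Phi(s))$.

For general $q$, choose $\delta$ so that $|q-q(0)|\le\varepsilon$ on $[0,\delta)^K$. Up to volume $o(\Phi(s))$, the set $\{T\le s\}$ lies between the corresponding sets for the constants $q(0)\pm\varepsilon$. Now let $\varepsilon\to0$. ∎

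The next result is a standard second-moment contiguity argument. It lets us plant finitely many training samples.

**Proposition 3.** *Fix $d$. Let $A_1,\dots,A_d$ be sets depending on $N$ with $P(X_1\in A_j)\ge c/N$. Let $\mathcal E_N$ be events that are invariant under permutations of the training samples, with $P(\mathcal E_N)\to0$. Then*

$$P(\mathcal E_N\mid X_1\in A_1,\dots,X_d\in A_d)\to0 .$$

*Proof.* Let $S$ count the tuples of distinct indices $(i_1,\dots,i_d)$ with $X_{i_j}\in A_j$ for all $j$. By symmetry, the conditional probability equals $E(S1_{\mathcal E_N})/ES$. This is at most $P(\mathcal E_N)^{1/2}\|S\|_2/ES$.

Let $S_j$ count the samples in $A_j$. It is binomial with mean $\mu_j\ge c$, so $\|S_j\|_{2d}\le C\mu_j$. Since $S\le\prod_jS_j$ and $ES\sim\prod_j\mu_j$, Hölder's inequality gives $\|S\|_2\le C\,ES$. ∎

### C. The neighbors of a test sample

Call $x\in(-1,1)^K$ *generic* if none of its coordinates is zero. In this subsection $x$ is fixed, and is either generic or the origin.

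For $a\in(-1,1)$, the function $G_a(y)=P(|Z_1-a|\le y)$ is an increasing bijection from $[0,1+|a|]$ to $[0,1]$. Define

$$q_a(u)=\frac{G(G_a^{-1}(u))}{u}\quad(0<u\le1),\qquad q_a(0)=\frac{g(0)}{2p(a)} .$$

Then $q_a$ is continuous and positive on $[0,1]$. For $a\ne0$, strict unimodality gives $p(a)<p(0)$ and $G_a(y)<G_0(y)$ for $0<y\le1$. Hence

$$q_a>q_0\quad\text{on }[0,1]. \tag{7}$$

For a sample $z$, put $U_m=G_{x_m}(|z_m-x_m|)$ and

$$W=V(|z-x|)=\prod_mU_m\,q_{x_m}(U_m).$$

The nearest neighbors of $x$ in criterion $l$ are the samples with the smallest $U_l$. Under $f$, the vector $U$ is uniform on $[0,1]^K$. Under $f_r$ with $r\to0$, and with $\rho=G_0(r)\asymp r$, the following hold.

- If $x=0$, then $U$ is uniform on $[0,1]^K\setminus[0,\rho)^K$.
- If $x$ is generic, the density of $U$ is at most $1+o(1)$ everywhere. It equals $1+o(1)$ on a fixed cube $[0,u_0)^K$, because the hole stays away from $x$.
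- In both cases, $U_l$ has density $1+o(1)$ uniformly, and the conditional density of the other coordinates given $U_l$ is at most $1+o(1)$. This is because $P(Z\in H_r\mid Z_l)\le\rho^{K-1}$.

The probability that some training sample has $W<N^{-3/2}$ is $O(N\Phi(CN^{-3/2}))=o(1)$. Also, every test dyad lies in $[0,1+\max_m|x_m|]^K$. Proposition 1 therefore shows that whp

$$e(|X_i-x|)=(1+o(1))\,\chi\,(nW(X_i))^{1/K}\quad\text{uniformly in }i. \tag{8}$$

Now fix $l$, and suppose that $k=k_l\to\infty$ and $h=k/N\to h_\infty$. Define

$$T_x(u)=u_1\cdots u_K\;q_{x_l}(h_\infty u_l)\prod_{m\ne l}q_{x_m}(u_m),\qquad F_x(s)=\operatorname{vol}\{T_x\le s\}.$$

The function $T_x$ is continuous, and on the open cube it is strictly increasing in $u_m$ for $m\ne l$. So $F_x$ is continuous, and it is strictly increasing on $[0,\max T_x]$. By (7), for generic $x$ there is $\eta_x>0$ with

$$T_x\ge(1+\eta_x)T_0. \tag{9}$$

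Put $\omega=(2/g(0))^K$, so that $\prod_mq_{x_m}(0)=1/(\omega f(x))$.

**Lemma 1.** *In this setting there are random variables $\hat h$ and $t_1\le\dots\le t_k\le\max T_x$ with the following properties. Given $\hat h$, the $t_j$ are the order statistics of $k$ i.i.d. variables with a continuous distribution function $\hat F_x$. On an event determined by $\hat h$, which holds whp:*

*(i) The $j$th smallest value of $W$ among the $k$ neighbors is $(1+o(1))ht_j$, uniformly in $j$. Every sample with $U_l\le h/2$ is a neighbor.*

*(ii) $\hat F_x\to F_x$ uniformly.*

*(iii) If $x$ is generic, then $\hat F_x(s)/\Phi(s)\to\omega f(x)$ as $N\to\infty$ and $s\to0$.*

*(iv) Suppose $x=0$, $r=N^{-b+o(1)}$ with $b>0$, and $k=N^{\kappa+o(1)}$. Then*

$$\hat F_0(s)/\Phi(s)\ge\omega\,\tau(\kappa)f(0)-o(1)$$

*as $N\to\infty$ and $s\to0$ subject to $s\ge k^{-1}(\log k)^{-K}$. If $s\asymp1/k$, the ratio tends to $\omega\,\tau(\kappa)f(0)$.*

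*Proof.* Let $\hat h$ be the $(k+1)$st smallest value of $U_l$, with $\hat h=1$ if $k=N$. Since $k\to\infty$, there is a sequence $\varepsilon_N\to0$ such that $|\hat h/h-1|\le\varepsilon_N$ whp. We work on this event.

Given $\hat h$, the neighbors in random order are i.i.d., with law $f_r$ conditioned on $U_l<\hat h$. Let $\hat U$ be $U$ with its $l$th coordinate divided by $\hat h$, and let the $t_j$ be the sorted values of $T_x(\hat U)$.

Uniform continuity and positivity of $q_{x_l}$ give (i). The density of $\hat U$ is at most $1+o(1)$, so its law tends to the uniform law in total variation. This gives (ii). For generic $x$ the density is $1+o(1)$ on $[0,u_0)^K$, and Proposition 2 gives (iii).

For $x=0$, the vector $\hat U$ is uniform on the complement of a box $B$ of volume $\rho^{K-1}\min(1,\rho/\hat h)$. Thus

$$-\log\operatorname{vol}B=\big((K-1)b+(\kappa-1+b)_++o(1)\big)\log N. \tag{10}$$

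By Proposition 2,

$$\frac{\hat F_0(s)}{\Phi(s)}=\omega f(0)\left[1-\Big(1-\frac{\log\operatorname{vol}B}{\log s}\Big)_+^{K-1}\right]+o(1).$$

The bracket is nondecreasing in $s$. By (2) and (10), it tends to $\tau(\kappa)$ when $s=k^{-1+o(1)}$. This gives (iv). ∎

The next lemma contains the lower bound. The idea is that, after finitely many samples are planted, every entry of every list at the origin is at most the corresponding entry at $x$.

**Lemma 2.** *Suppose that each $k_l$ is constant or tends to infinity, and that each $k_l/N$ converges. Let $x$ be generic. Assume either that*

- *the hypotheses of Theorem 2 on $r$ and the $k_l$ hold, and $f(x)<\tau f(0)$; or that*
- *$r\to0$ and all the $k_l$ are constant.*

*Then any depth detectors with power tending to $1$ flag $x$ whp.*

*Proof.* Call a criterion *large* if $k_l\to\infty$. For a large criterion we use the notation of Lemma 1, and put $s^*=\max T_0$.

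*Step 1: comparing distribution functions.* We claim that there is $\varepsilon\in(0,1)$ such that, for each large criterion and all large $N$, on the events of Lemma 1,

$$\hat F_0(s)\ge(1+\varepsilon)\hat F_x\big((1+\varepsilon)s\big)\qquad\text{for }k^{-1}(\log k)^{-K}\le s\le s^*. \tag{11}$$

For $s$ below a small fixed $s_0$, this follows from (iii), (iv), the inequality $f(x)<\tau(\kappa_l)f(0)$, and $\Phi((1+\varepsilon)s)\le(1+\varepsilon)\Phi(s)$. On $[s_0,s^*]$, inequality (9) gives $F_x(s)\le F_0(s/(1+\eta_x))<F_0(s)$. Compactness and (ii) then give (11) on this interval, after decreasing $\varepsilon$.

*Step 2: the lists at $x$.* Fix $\eta>0$. By Chernoff's bound, the $j$th order statistic of $k$ uniform variables lies between $(1-\varepsilon/4)j/k$ and $(1+\varepsilon/4)j/k$, except with probability $2e^{-cj}$. Here $c$ depends only on $\varepsilon$. Choose $J$ larger than every constant $k_l$ and such that $\sum_{j\ge J}2e^{-cj}\le\eta$.

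We can choose $\delta>0$ so that, for large $N$, the following holds for each criterion with probability at least $1-3\eta$. For a large criterion, the event of Lemma 1 holds and

$$t_1\ge s_1:=\frac{\delta}{k\log^{K-1}k},\qquad \hat F_x(t_j)\ge\Big(1-\frac\varepsilon4\Big)\frac jk\quad(J\le j\le k). \tag{12}$$

For a constant $k_l$, every neighbor has $W\ge\delta/N$.

The bound on $t_1$ follows from $k\hat F_x(s_1)=O(\delta)$. For a constant $k_l$, with probability $1-O(\delta')$ every sample has $U_l\ge\delta'/N$ and every neighbor has its other coordinates at least $\delta'$. Since $W\ge c\prod_mU_m$, the claimed bound follows.

*Step 3: planting.* Take a second, independent training set, and measure $U$ and $W$ on it from the origin. For a large criterion, put

$$A_l=\{U_l\le h/2,\ W\le hs_1/2\}.$$

Rescale $U_l$ by $h/2$ and use $W\le C\prod_mU_m$. The hole becomes a box that satisfies (10). Proposition 2 then gives

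$$P(X_1\in A_l)\ge\frac h2\big(\tau(\kappa_l)-o(1)\big)\,\Phi\Big(\frac{s_1}{C}\Big)\ge\frac{ch}k=\frac cN .$$

For a constant $k_l$, put $A_l=\{U_l\le c'/N\}$, with $c'>0$ so small that $W\le\delta/(2N)$ on $A_l$. Again $P(X_1\in A_l)\ge c/N$.

Condition the first $KJ$ samples of the second set so that $J$ specified samples lie in each $A_l$. By Proposition 3, each of the following permutation-invariant events still holds whp:

- the detector flags the origin;
- the approximation (8) holds at the origin;
- for each large criterion, every sample with $U_l\le h/2$ is a neighbor, and every neighbor has $W\le(1+o(1))hs^*$.

The remaining $N-KJ$ samples are still i.i.d. with density $f_r$. For a large criterion, the $k'=k-KJ$ nearest of them are among the $k$ nearest in the whole set. Apply Lemma 1 to these samples, which has the same limits because $k'\sim k$. Write $t_j^0$ for the resulting values and $\hat F_0$ for their distribution function. With probability at least $1-\eta$,

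$$\hat F_0(t_j^0)\le\Big(1+\frac\varepsilon4\Big)\frac j{k'}\qquad(J\le j\le k'). \tag{13}$$

*Step 4: comparing the lists.* Assume that all the events above occur. For a given criterion, let $W_{(j)}$ be the sorted values of $W$ among the neighbors of $x$ in the first training set. Let $W^0_{(j)}$ be those among the neighbors of the origin in the planted set. We claim that

$$W^0_{(j)}\le\frac{1+o(1)}{1+\varepsilon}\,W_{(j)}\quad\text{uniformly in }j. \tag{14}$$

If $k_l$ is constant, all neighbors of the origin lie in $A_l$. So $W^0_{(j)}\le\delta/(2N)\le W_{(j)}/2$.

For a large criterion, put $s=t_j/(1+\varepsilon)$. By (12), $s\ge s_1/2$, which exceeds $k^{-1}(\log k)^{-K}$ for large $N$. By Lemma 1(i), it suffices to show that $W^0_{(j)}\le(1+o(1))hs$. There are three cases.

- If $j\le J$, the planted samples give $W^0_{(j)}\le hs_1/2\le hs$.
- If $s>s^*$, every neighbor of the origin satisfies the required bound.
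- Otherwise, (11) and (12) give, for large $N$,
$$\hat F_0(s)\ge(1+\varepsilon)\Big(1-\frac\varepsilon4\Big)\frac jk>\Big(1+\frac\varepsilon4\Big)\frac j{k'} .$$
Since $\hat F_0\le1$, this forces $j\le k'$. Then (13) gives $t_j^0<s$, so at least $j$ neighbors have $W\le(1+o(1))hs$.

This proves (14). By (8), for large $N$ every entry of the depth lists at the origin is at most the corresponding entry at $x$. The origin is flagged and $\psi$ is monotone, so $x$ is flagged too. This happens with probability at least $1-4K\eta-o(1)$, and $\eta$ was arbitrary. ∎

### D. Proofs of the theorems

In each proof we may pass to a subsequence along which every $k_l/N$ converges and every $k_l$ is constant or tends to infinity. Almost every $x\in(-1,1)^K$ is generic, and $f_r\to f$ in $L^1$. So conclusions for fixed generic $x$ can be integrated against the nominal density.

*Proof of Theorem 1.* If $k_l\to\infty$, then (8), Lemma 1(i)–(ii) and the weak law of large numbers show that the sum of list $l$ is

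$$\chi\,(n/N)^{1/K}\,k_l^{1+1/K}\Big(\int_{[0,1]^K}T_x^{1/K}\,du+o_P(1)\Big). \tag{15}$$

If $k_l$ is constant, its neighbors have $W\le CU_l=O_P(1/N)$. The sum of that list is then $O_P((n/N)^{1/K})$, which is negligible compared with (15).

Suppose that $\max_lk_l\to\infty$. By (9) and (15), there are deterministic numbers $m_N(x)$ with $v(x)/m_N(x)\to1$ in probability, and $\liminf m_N(x)/m_N(0)>1$ for generic $x$. This proves (a).

In the same case, if the power tends to $1$, the threshold is at most $(1+o(1))m_N(0)$. So each generic $x$ is flagged whp. If instead all the $k_l$ are constant, Lemma 2 gives the same conclusion. This proves (b). ∎

*Proof of Theorem 2.* The lower bound follows from Lemma 2 and Fatou's lemma, since $f(Z)$ has no atoms.

If $\tau=1$, flagging every sample attains the bound. Otherwise choose $l$ with $\tau(\kappa_l)=\tau$. Then $\kappa_l>0$, so $k=k_l\to\infty$. Let $\mathcal C(x)$ be the number of entries of list $l$ that are at most $\chi(n/N)^{1/K}$.

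Fix $\varepsilon>0$. By (8) and Lemma 1(i), whp $\mathcal C(x)$ lies between the number of $t_j$ below $(1-\varepsilon)/k$ and the number below $(1+\varepsilon)/k$. Given $\hat h$, these two numbers are binomial. Since $k\Phi(1/k)\to\infty$, Lemma 1(iii)–(iv) gives, in probability,

$$\frac{\mathcal C(x)}{\omega k\Phi(1/k)}\to\begin{cases}f(x),&x\text{ generic},\\ \tau f(0),&x=0.\end{cases}$$

These limits do not depend on the subsequence. Flag a test sample when this ratio is at most $\tau f(0)+\varepsilon_N$, where $\varepsilon_N\to0$ slowly enough that the power tends to $1$. This rule is nondecreasing in the depths. By dominated convergence, its FPR tends to $\alpha(\tau)$. ∎

*Proof of the Detection Gap Theorem.* For (a), flag a sample when its nearest neighbor distance is at least $r\min_lw_l$. The origin is always flagged. A fixed generic $x$ is flagged with probability at most $(1-cr^K)^N$, which tends to zero because $Kb<1$.

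For (b), pass to a subsequence along which the FPR tends to its lower limit and every $\log k_l/\log N$ converges. Then apply Theorem 2. The fraction in (2) increases for $\kappa\le1-b$. It decreases for $\kappa\ge1-b$, because $1-Kb>0$. Its maximum is therefore $(1-Kb)/(1-b)$, attained at $\kappa=1-b$. ∎

*Proof of Theorem 3.* Let $R_k(x)$ be the scalarized $k$th-neighbor distance. The number of training samples in a ball is binomial, and $f$ is continuous. Hence $NR_k(x)^K/k$ tends in probability to a constant multiple of $1/f(x)$, and

$$A_K^{\rm lin}=P(f(Z')<f(Z)).$$

Since $\log p(Z_1)$ has finite variance, $\log f(Z)-\log f(Z')=\lambda_K+O_P(\sqrt K)$. This proves (a).

For PDA, put $\mu(a)=E\big[G(|Z_1-a|)^{1/K}\big]$. Apply (15) with $h_\infty=0$. It shows that $v(x)/(nk/N)^{1/K}$ tends in probability to a constant multiple of

$$S(x)=\Big(\prod_m\mu(x_m)\Big)\cdot\frac1K\sum_l\frac{p(x_l)^{-1/K}}{\mu(x_l)} .$$

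By unimodality, $\mu(a)$ is nondecreasing in $|a|$. So $S$ is strictly increasing in each $|x_l|$, and $S(Z)$ has no atoms. Therefore $A_K^{\rm PDA}=P(S(Z')>S(Z))$.

We have $G(y)\ge cy$ on $[0,2]$, and $|Z_1-a|$ has density at most $2p(0)$. So $\log G(|Z_1-a|)$ is nonpositive and has second moment bounded uniformly in $a$. Expanding the exponential gives, uniformly in $a$,

$$\log\mu(a)=\frac{\theta(a)}K+O(K^{-2}),\qquad\theta(a):=E\log G(|Z_1-a|).$$

The function $\theta$ is bounded and continuous, and (7) gives $\theta(a)>\theta(0)$ for $a\ne0$. Hence $\sigma^2:=\operatorname{Var}\theta(Z_1)$ is positive. Moreover,

$$E\big|p(Z_1)^{-1/K}-1\big|\le\frac1K\int_{-1}^1|\log p|\,\max(p,\sqrt p)\,dz=O(1/K).$$

The second factor of $S$ is therefore $1+O_P(1/K)$ at $Z$. At $Z'$ it is $(1+e^{\lambda_K/K}/K)(1+O_P(1/K))$. Consequently

$$\sqrt K\log\frac{S(Z')}{S(Z)}=\frac1{\sqrt K}\sum_m\big(\theta(Z_m')-\theta(Z_m)\big)+\sqrt K\log\Big(1+\frac{e^{\lambda_K/K}}K\Big)+o_P(1).$$

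The first term converges in law to a centered normal variable with variance $2\sigma^2$. The second tends to $e^t$. This proves (b). ∎
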